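# Fast digital control of undamped negative imaginary systems: a logarithmic noise law for the bimodal hybrid integrator-gain system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bimodal discrete-time hybrid integrator-gain system (HIGS) stabilizes a sampled negative imaginary (NI) plant under a DC gain condition. We ask what faster sampling does to this loop when the sensor is noisy. We consider undamped single-input single-output plants, independent Gaussian measurement errors of variance $\sigma^2$, and a fixed admissible gain and integrator frequency per unit time. As the sampling period $h$ tends to zero, the stationary vibration energy is of order $\sigma^2\ln(1/h)$, although the spectral density of the noise tends to zero. For a plant with one mode, the amplitude is asymptotic to $\sigma\sqrt{2\ln(1/h)}$, whatever the plant parameters and the tuning. Placing the HIGS between a first-order filter and its inverse reduces the energy to $O(\sigma^2h)$. The results are applied to a mass-spring example.

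## I. INTRODUCTION

A hybrid integrator-gain system (HIGS) integrates its input while the result stays in a prescribed sector, and otherwise acts as a gain [1]. It has less phase lag than an integrator and is used in precision motion control [2]. Its switching is known to be sensitive to high-frequency content in the input.

Negative imaginary (NI) systems theory [3] deals with flexible structures that have colocated force actuators and position sensors. A continuous-time HIGS can stabilize such a structure in positive feedback [4]. A discrete-time NI property that is inherited under zero-order hold (ZOH) sampling was defined in [5].

The bimodal discrete-time HIGS was introduced in [6]. Input-to-state stability tests for sampled-data HIGS loops, including a trimodal variant, are given in [7]. Shi and Petersen [8] showed that the bimodal HIGS stabilizes a minimal single-input single-output (SISO) discrete-time NI plant under a DC gain condition. This was extended in [9] to several channels and to the trimodal variant. The results of [8], [9] assume exact measurements, and those of [7] give upper bounds at a given sampling period. We know of no result that determines how the noise response depends on that period.

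For a linear loop the dependence is familiar. Independent errors of variance $\sigma^2$, taken with period $h$, have spectral density $\sigma^2h$. A fixed stabilizing linear controller therefore leaves a vibration energy of order $\sigma^2h$. Does a digital HIGS also benefit from faster sampling?

In this paper, we show that it does not, for undamped SISO plants, Gaussian errors and any fixed admissible tuning of the bimodal HIGS. The stationary energy diverges at the rate $\sigma^2\ln(1/h)$. The displacement is asymptotically bounded by $\sigma\sqrt{2\ln(1/h)}$, the size of the largest error in one unit of time. A plant with one mode settles at this amplitude, so that

$$\mathbb E\,y^2\sim\sigma^2\ln(1/h).$$

No small-gain or weak-coupling assumption is made beyond the DC gain condition. We also show that a filtered HIGS recovers the linear order $\sigma^2h$.

Two effects fix the constant. Below the threshold, rare samples of the wrong sign produce negative damping. Above it, the HIGS can act as a lossless spring to leading order, and the dissipation comes from fluctuations of the extreme errors. We use the perturbed test function method [10] for the first effect and a Gumbel limit [11] for the second.

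Section II describes the loop. Section III proves the two bounds, combines them in Theorem 3, and treats the filtered controller. Section IV gives an example, and Section V lists open questions.

*Notation:* $\Phi$ and $\varphi$ are the standard normal distribution function and density. We put

$$q(y)=\Phi(-|y|),\qquad L=\sqrt{2\ln(1/h)}.$$

We write $s_\pm=\max\{\pm s,0\}$, and $\mathbb E[Z;S]$ for the expectation of $Z$ on the event $S$. The letters $K$ and $c$ denote positive constants that do not depend on $h$ and may change from line to line. The period $h$ is always small.

## II. PRELIMINARIES

### A. Discrete-time NI systems

Consider the undamped plant

$$\ddot\xi_i+\Omega_i^2\xi_i=b_iu\quad(i=1,\dots,p),\qquad y=\sum_i b_i\xi_i, \tag{1}$$

with distinct $\Omega_i>0$ and nonzero $b_i$. In the state $x$ with blocks $x^{[i]}=(\Omega_i\xi_i,\dot\xi_i)$, it reads $\dot x=Ax+Bu$, $y=Cx$. Here $A^T=-A$, $CA=B^T$ and $CB=0$. Define

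$$V(x)=\tfrac12\|x\|^2,\qquad r=B^Tx=\dot y,\qquad \beta=\|B\|^2,\qquad g_i=b_i^2/\Omega_i^2.$$

The DC gain is $g=\sum_i g_i=\|C\|^2=-CA^{-1}B$, so $y^2\le2gV(x)$. The *amplitude* of a state is $\mathcal P(x)=\sup_t|C\mathrm e^{At}x|$.

ZOH sampling gives $x_{k+1}=A_hx_k+B_hu_k$, with

$$V(x_{k+1})-V(x_k)=u_k(y_{k+1}-y_k). \tag{2}$$

Hence the sampled plant is NI in the sense of [5].

### B. Discrete-time hybrid integrator-gain systems

We use the HIGS of [8] with gain $\kappa$ and discrete-time integrator frequency $\omega h$. Put $\alpha=\omega/\kappa$ and $a=\alpha h$. The closed loop is given by

$$u_k=\kappa v_k,\qquad v_k=f_a(v_{k-1},e_k),\qquad e_k=y_k+\sigma n_k, \tag{3}$$

$$f_a(v,e)=\begin{cases}v+ae,&\text{if this lies between }0\text{ and }e\quad\text{(integrator mode)},\\ e,&\text{otherwise}\quad\text{(gain mode)}.\end{cases}$$

The map $f_a$ is odd, its value lies between $0$ and $e$, and

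$$f_a(v,e)=\min\{v+ae,\,e\}\qquad\text{for }v\ge0,\ e>0. \tag{4}$$

If $ve<0$ and $|v|>a|e|$, the gain mode is active. If $ve<0$ and $|v|\le a|e|$, the integrator carries the state through zero. We call the latter event a *soft crossing*.

**Assumption 1.** The parameters $\omega>0$ and $0<\kappa<1/g$ are fixed. The $n_k$ are independent standard normal variables.

For small $h$, the first condition is the hypothesis of [8, Theorem 2].

## III. MAIN RESULTS

Assumption 1 holds throughout. Since the loop is homogeneous, we take $\sigma=1$ in Subsections A–D.

### A. A bound that is uniform in the sampling period

**Lemma 1.** *Let $e_k=y_k+\nu_k$ for any real sequence $\nu_k$, and let $v_0$ lie between $0$ and $e_0$. Then*

$$\|x_k\|+|v_k|\le K\mathrm e^{-ckh}\|x_0\|+K\max_{0\le j\le k}\mathrm e^{-c(k-j)h}|\nu_j|.$$

*Proof.* Let $W=V(x)+\kappa(v^2/2-vy)$. This is the Lyapunov function of [8], and it is positive definite because $\kappa g<1$.

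The system $\dot x=(A+\kappa BC)x$ is undamped and observable. The integral of its output over $[0,T]$ is $O(\|x(0)\|)$, while the integral of the modulus is at least $cT\|x(0)\|$ for $T\ge1$. We can therefore fix $T$ so that every output has a zero in $[0,T-1]$. Put $N=\lceil T/h\rceil$.

We claim that, for some $\gamma>0$, the conditions $W_0=1$ and $\max_{j\le N}|\nu_j|\le\gamma$ imply $W_N\le1-\gamma$. Otherwise there are solutions with $h\to0$, $\max|\nu_j|\to0$ and $\liminf W_N\ge1$. They are bounded by Gronwall's inequality. Moreover,

$$|v_k-v_j|\le2\max_{j\le i,l\le k}|e_i-e_l|+a\sum_{i=j+1}^k|e_i|.$$

This follows from (4) if $e$ keeps one sign on $[j,k]$, and from $|v|\le|e|$ otherwise.

A subsequence thus converges uniformly to a Lipschitz pair $(x,v)$ with $\dot x=Ax+\kappa Bv$. In the limit, $v$ lies between $0$ and $y$, $\frac{d}{dt}|v|\le\alpha|y|$ almost everywhere, and $\dot v=\alpha y$ wherever $v\ne y$. Hence

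$$\dot W=-\kappa\alpha\, y(y-v)\le0.$$

Now $W(T)\ge1$ forces $v\equiv y$. Then $y$ has a zero in $[0,T-1]$ and stays zero afterwards. Observability gives $x\equiv0$, a contradiction.

The claim, homogeneity and Gronwall's inequality give

$$\sqrt{W_{k+N}}\le\sqrt{(1-\gamma)W_k}+K\max_{k\le j\le k+N}|\nu_j|.$$

Iteration proves the lemma. ∎

The Markov chain $(x_k,v_k)$ is Feller, because $f_a$ is continuous off the line $v+ae=0$. By Lemma 1, its time-averaged laws from any initial state are tight. Their limit points are stationary, so stationary laws exist.

For each $h$, we consider *any* stationary solution. Lemma 1 and a union bound give

$$\mathbb P\big(\|x_k\|+|v_k|>K(L+t)\big)\le K\mathrm e^{-t^2/2},\qquad t\ge0. \tag{5}$$

Unindexed variables refer to time $k$, and a superscript $+$ to time $k+1$. The history up to time $k$ is $\mathcal F_k$. Note that $x^+$ is $\mathcal F_k$-measurable and that $v\neq0$ almost surely.

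A quantity is *negligible* if it is $O(h^j)$ for every $j$. By (5), outside an event of negligible probability,

$$\|x_j\|+|v_j|+|n_j|\le L^2\qquad\text{for }|j-k|\le1/h.$$

All integrands below grow at most polynomially in these variables and in $1/h$. We therefore discard such events without further comment.

### B. Response of the HIGS to a noisy constant

Fix $y$, set $a=0$, and apply the input $y+n_j$. The stationary output is the sample of least modulus in the current run of equal signs. Let $F(s)=\Phi(s-y)$. Summing over the length of the run shows that the law $\pi_y$ of the output satisfies

$$\pi_y(v>s)=\Phi(-y)\frac{1-F(s)}{F(s)},\qquad \pi_y(v<-s)=\pi_{-y}(v>s),\qquad s\ge0. \tag{6}$$

Its mean is

$$\mu(y)=\Phi(-y)I(y)-\Phi(y)I(-y),\qquad I(y)=\int_{-y}^\infty\frac{1-\Phi}{\Phi}.$$

Write $\tilde v=v-\mu(y)$. For $v\ne0$, define $\psi(v,y)$ by $\pi_y\psi=0$ and

$$\psi_v=\begin{cases}1/F(v),&v>0,\\ 1/(1-F(v)),&v<0,\end{cases}\qquad \psi(0^+,y)-\psi(0^-,y)=-I(y)-I(-y).$$

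Finally, put

$$\chi=\psi-\tilde v/2,\qquad D(y)=2\pi_y(\tilde v\chi),\qquad \Gamma(y)=\pi_y(\partial_y\chi).$$

In the closed loop, $\mu$ will act as a spring, $D$ as a noise intensity and $\Gamma$ as a negative damping coefficient.

**Lemma 2.**

*(a) $\mathbb E\,\psi(f_0(v,y+n),y)=\psi(v,y)-\tilde v$.*

*(b) $\pi_yv^2$ is bounded, and the derivatives of $\mu$ grow at most polynomially. The function $\psi$ and each of its derivatives on $v\neq0$ are bounded by $K(1+|y|+|v|)^K/q(y)$.*

*(c) $D$ and $\Gamma$ are even and continuous, $D>0$, and*

$$D(y)\sim2\Gamma(y)\sim\frac1{2y^2q(y)}\qquad\text{as }|y|\to\infty.$$

*Proof.* (a) For $v>0$, the difference between $\psi$ and its one-step mean is $\int_{-\infty}^v(\psi(v,y)-\psi(e,y))\,dF(e)$. Its derivative in $v$ is $\psi_vF=1$. Its value at $0^+$ is $-\Phi(-y)(I(y)+I(-y))+I(-y)=-\mu$. The case $v<0$ is symmetric.

(b) Let $y\ge0$. We have

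$$\pi_y(v>s)\le\mathrm e^{-sy/4}. \tag{7}$$

For $s\le y$, this follows from $\varphi(t)/\Phi(t)\ge-t$. For $s>y$, it follows from $\Phi(-t)\le\frac12\mathrm e^{-t^2/2}$. Together with $|v|\le|y+n|$, this bounds the second moment. The other bounds follow from the explicit formulas and $I(y)\le K/q(y)$. Indeed, each differentiation of $\Phi$ or $1/\Phi$ costs only a polynomial factor.

(c) Evenness and continuity are clear from the formulas. By (a), $D=\pi_y(\psi^2-(\psi-\tilde v)^2)$ is the mean conditional variance of $\psi$ after one step. It is therefore positive.

Also, $D=2\operatorname{Cov}(v,\psi)-\operatorname{Var}v$. Let $y\to+\infty$. The negative half-line contributes $O(1)$ to the covariance, since $\psi_v\le2$ there. So does the jump, which has size $O(1/q)$ and is multiplied by $\pi_y(\tilde v;v<0)=O(q)$. Thus

$$D=2\int_0^\infty\frac{\pi_y(\tilde v;\,v>s)}{F(s)}\,ds+O(1).$$

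Put $s=t/y$. Then $q/F(t/y)\to\mathrm e^{-t}$, and $yv$ converges to a standard exponential variable. By (7) and dominated convergence,

$$y^2qD\to2\int_0^\infty t\mathrm e^{-2t}dt=\tfrac12.$$

Differentiating $\pi_y\psi=0$ gives

$$\Gamma=\tfrac12\mu'+\varphi(y)\big(I(y)+I(-y)\big)-\int_{\mathbb R}\psi_v(s,y)\,\partial_y\pi_y(v>s)\,ds.$$

By (6), this equals $\Gamma_+(y)+\Gamma_+(-y)$, where

$$\Gamma_+(y)=\varphi(y)\int_{-y}^\infty\frac{(1-\Phi)(2+\Phi)}{2\Phi^2}-\frac{\Phi(y)}{2\Phi(-y)}.$$

Hence $\Gamma=\varphi(y)\int_0^y\Phi(-t)^{-2}dt-1/(2q)+O(y)$. By the expansion $\Phi(-t)=\varphi(t)t^{-1}(1-t^{-2}+O(t^{-4}))$,

$$\varphi(y)\int_0^y\frac{dt}{\Phi(-t)^2}=\frac{y}{2\varphi(y)}\Big(1+\frac{3+o(1)}{2y^2}\Big),\qquad \frac1{2q}=\frac y{2\varphi(y)}\Big(1+\frac{1+o(1)}{y^2}\Big).$$

Subtracting gives the result. ∎

The next lemma transfers this description to the closed loop, at all levels below $L$.

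**Lemma 3.** *Fix $\epsilon\in(0,1)$, and let $N=\lceil h^{\epsilon/2-1}\rceil$ and $\bar y=y_{k-N}$. After a negligible event is discarded, the following hold on $\{|\bar y|\le(1-\epsilon)L\}$, conditionally on $\mathcal F_{k-N}$.*

*(a) There is a variable $\bar v$ with law $\pi_{\bar y}$ such that $v_k\bar v>0$ and $|v_k-\bar v|\le h^{\epsilon/4}$ with probability at least $1-h^{\epsilon/4}$.*

*(b) $\mathbb E[\,|e_k|\,;\text{ soft crossing at }k\,]\le Kh(1+|\bar y|)^5q(\bar y)$.*

*Proof.* Assume $\bar y\ge0$, and write $q=q(\bar y)\ge h^{1-\epsilon}$. During the last $N$ steps, $x$ and $y$ move by at most $\delta=h^{\epsilon/2}L^3$. Put $\bar e_j=\bar y+n_j$.

Call three consecutive samples *regenerating* if

$$\bar e_{j-2}>1,\qquad \bar e_{j-1}>2,\qquad -1<\bar e_j<-\delta.$$

This has probability at least $cq$. It forces the gain mode at time $j$, because (4) gives $v_{j-1}\ge ae_{j-1}>a|e_j|$. Except with negligible probability, such a triple occurs among the last $N'=\lceil L^4/q\rceil\le N$ samples.

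(a) Let $\bar v$ be the output at time $k$ of the HIGS with $a=0$, driven by $\bar e_j$ and started from $\pi_{\bar y}$ at time $k-N$. The probability that $|\bar e_j|\le2\delta$ for one of the last $N'$ samples is at most $KN'\delta\varphi(\bar y)\le h^{\epsilon/4}$.

Suppose that this does not happen. Then $e_j$ and $\bar e_j$ have the same signs. From the regeneration onwards, $|v_j|>\delta$, so every sign change triggers the gain mode. By (4), $|v_k-\bar v|\le\delta+a\sum|e_j|\le2\delta$.

(b) We may clip $y_j$ to $[\bar y-\delta,\bar y+\delta]$, since this changes only a negligible event. Each $e_j$ is then conditionally normal, with mean in this interval.

Suppose that a soft crossing occurs at $k$. Let $j$ be the last gain-mode time before $k$, and let $i\in(j,k]$ be the first sign change after $j$. It is a soft crossing, so $|e_j|\le|v_{i-1}|\le a|e_i|$.

For given $j$, $i$ and $l=\lceil|e_i|\rceil\le KL^2$, consider a positive run and a negative run from $j$ to $i-1$ separately. Successive conditioning bounds the probability by

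$$Kal\varphi(\bar y)\Big[(1-q/2)^{i-j-1}q\,\mathrm e^{-(l-1)^2/4}+(2/3)^{i-j-1}\Phi(\bar y+2-l)\Big].$$

The sum over $j$ and $l$, even with an extra factor $l$, is at most $Kh(1+\bar y)^4q$. This settles $i=k$, and also $i=k-1$ after multiplication by $K(1+\bar y)$.

If $i\le k-2$, there is no regenerating triple in $(i,k-2]$, and $e_{k-1}e_k<0$. Given $\mathcal F_i$, the mean of $|e_k|$ on this event is at most $K(1+\bar y)q(1-cq)^{(k-i)/3}$. These factors sum to at most $K(1+\bar y)$. ∎

### C. A lower bound on the energy

**Theorem 1.** *For the stationary loop (1), (3) with $\sigma=1$ and every $\gamma>0$,*

$$\mathbb P\Big(V(x)-\frac\kappa2y^2\le\Big(\frac{1-\kappa g}{2g}-\gamma\Big)L^2\Big)\to0\qquad\text{as }h\to0.$$

*Proof.* The DC gain condition allows us to choose $\theta$ with $g<\theta<1/\kappa$. Fix $\epsilon\in(0,1/4)$, and define

$$H(x)=V(x)-\kappa\int_0^y\mu,\qquad H_1=\frac{(1-2\epsilon)L^2}{2g},\qquad \mathcal E=\mathbb E\Big[\frac{\mathrm e^{-\theta H}}{q(y)};\,H\le H_1+1\Big].$$

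Since $\mu$ is bounded, $H=V+O(|y|)$. On $\{H\le H_1+1\}$, we therefore have $|y|\le(1-\epsilon)L$ and $1/q(y)\le\mathrm e^{gH_1+KL}$. We write $\approx$ and $\lesssim$ for relations that hold up to $O(h^c\mathcal E)$ and a negligible term.

***Step 1. Averaging.*** Suppose $Q(x,v)$ vanishes for $H>H_1$. Suppose also that $Q$ and its gradient on $v\ne0$ are bounded by $K(1+\|x\|+|v|)^K\mathrm e^{-\theta H}/q(y)$. Over the window of Lemma 3, $H$ changes by $o(1)$ and $\mathrm e^{-\theta H}/q(y)$ by a factor $1+o(1)$. Lemma 3(a) and stationarity thus give

$$\mathbb E\,Q(x,v)\approx\mathbb E\,\pi_yQ(x,\cdot). \tag{8}$$

Let $m(H)\ge0$ be smooth and vanish for $H\ge H_1$. Assume that $m$ and its first three derivatives are bounded by $K\mathrm e^{-\theta H}$. Let $U(x)$ be smooth, with derivatives of order at most two bounded by $K(1+\|x\|)^K/q(y)$.

Between samples, $\dot H=\kappa\tilde vr$. The increment of $m(H)U$ has mean zero. Expanding it to first order in $h$ and using (8), we obtain

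$$\mathbb E[m(H)\,\mathcal AU]\approx0,\qquad \mathcal AU:=\nabla U\cdot(Ax+\kappa B\mu(y)). \tag{9}$$

***Step 2. The energy balance at order $h^2$.*** Consider the test function

$$-\int_H^\infty m+h\kappa\,m(H)\,r\,\psi(v,y).$$

Write $\psi(v^+,y^+)=\psi(f_0(v,e^+),y^+)+\Delta$, and first leave out $\Delta$. By (2),

$$H^+-H=\kappa\tilde v\big(hr+\tfrac12h^2\dot r\big)-\tfrac12\kappa h^2\mu'r^2+O(h^3L^K),$$

where $\dot r=B^TAx+\kappa\beta\mu+\kappa\beta\tilde v$. By Lemma 2(a), the terms of order $h$ in the conditional mean increment of the test function cancel. The terms of order $h^2$ are $\kappa h^2$ times

$$(m\dot r+\kappa m'r^2\tilde v)\chi+mr^2\partial_y\chi. \tag{10}$$

The remainder has mean $O(h^3L^K\mathcal E)$. Since $\pi_y\chi=0$, the $\pi_y$-mean of (10) is

$$\big(m\Gamma+\tfrac12\kappa m'D\big)r^2+\tfrac12\kappa\beta mD.$$

We now treat $\Delta$, according to the signs of $v$ and $e^+$.

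*Equal signs.* By (4), the conditional mean of this part of $\Delta$ is $aS(v,y)+O(h^2L^K/q(y))$, where

$$S(v,y)=\psi_v(v,y)\,\mathbb E\big[y+n;\,(y+n)/v>1\big].$$

This adds $\alpha mrS$ to (10). The added term has mean $\approx0$, by (8) and by (9) with $U=\int_0^y\pi_sS(\cdot,s)\,ds$.

*Opposite signs.* Here $\Delta=0$ unless a soft crossing occurs, in which case $|\Delta|\le|e^+|/q(y^+)$. Move the factor $m|r|/q(y)$ back by $N$ steps and apply Lemma 3(b). After division by $\kappa h^2$, the modulus of the contribution is

$$\lesssim K_1\mathbb E[m|r|(1+|y|)^5],$$

where $K_1$ does not depend on $m$.

By Lemma 2(c), $(1+|y|)^{10}/D$ is bounded. Hence $K_1|r|(1+|y|)^5\le\frac14\kappa\beta D+K_0r^2$ for some $K_0$ that does not depend on $m$. The test function has mean increment zero, so

$$\mathbb E\Big[\big(m(\Gamma-K_0)+\tfrac12\kappa m'D\big)r^2+\tfrac14\kappa\beta mD\Big]\lesssim0. \tag{11}$$

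***Step 3. Choice of $m$.*** Since $\kappa\theta<1$, Lemma 2(c) shows that $\Gamma-\kappa\theta D/2\to\infty$ as $|y|\to\infty$. There are therefore a smooth, compactly supported function $w$ and a constant $\Lambda>0$ such that, for all $y$,

$$\Gamma-K_0-\tfrac12\kappa\theta D\ge1+w',\qquad \Gamma-K_0+\tfrac12\kappa\Lambda D\ge0. \tag{12}$$

The frequencies are distinct, so the time average of $r^2$ along a free motion is $\frac12\sum b_i^2\|x^{[i]}\|^2$. Integrating the oscillating part gives a quadratic form $U_2$ with

$$\nabla U_2\cdot Ax=r^2-\tfrac12\sum b_i^2\|x^{[i]}\|^2.$$

For $U=rw(y)+U_2$, we obtain

$$\mathcal AU=(1+w')r^2-\tfrac12\sum b_i^2\|x^{[i]}\|^2+O(1+\|x\|).$$

Thus $\mathcal AU\le(1+w')r^2$ whenever $H\ge H_0$, for some constant $H_0$.

Let $\tau$ be a smooth step that rises from $0$ to $1$ on $[H_0,H_0+1]$. Choose

$$m(H)=\tau(H_0+H_1-H)\exp\int_0^H\big((1-\tau)\Lambda-\tau\theta\big).$$

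On $\{H\le H_1-1\}$, this function is comparable to $\mathrm e^{-\theta H}$, and (12) gives

$$\big(m(\Gamma-K_0)+\tfrac12\kappa m'D\big)r^2\ge m\tau\,\mathcal AU.$$

On $\{|H-H_1|\le1\}$, both sides are bounded in modulus by $\mathrm e^{KL-(\theta-g)H_1}$. By (9) with $m\tau$ in place of $m$, and by (11),

$$\mathbb E[mD]\lesssim\mathrm e^{KL-(\theta-g)H_1}.$$

***Step 4. Conclusion.*** Lemma 2(c) also gives $\mathcal E\le KL^2\,\mathbb E[mD]+\mathrm e^{KL-(\theta-g)H_1}$. The error $h^c\mathcal E$ can therefore be absorbed, and

$$\mathcal E\le\mathrm e^{KL-(\theta-g)H_1}.$$

Since $1/q(y)\ge\mathrm e^{y^2/2}$, Markov's inequality shows that

$$\theta H-y^2/2\ge(\theta-g)H_1-\epsilon L^2$$

on $\{H\le H_1\}$, apart from an event of vanishing probability. The same is true on $\{H>H_1\}$, because $y^2/2\le gH+K|y|$. By (5), we may replace $H$ by $V$ at a cost of $o(L^2)$. Now let $\epsilon\to0$ and $\theta\to1/\kappa$. ∎

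### D. An upper bound on the displacement

**Theorem 2.** *For the stationary loop (1), (3) with $\sigma=1$, both $(|y|/L-1)_+$ and $v/L$ tend to zero in probability as $h\to0$.*

*Proof.* The loop is odd and the conclusions are even. By mixing the stationary law with its mirror image, we may assume that it is symmetric.

Put $X=x/L$, $Y=y/L$ and $R=r/L$. By (5), all moments of $X$ and $v/L$ are bounded. Define $\ell$ by $\Phi(-\ell)=hL^2$. Then $\ell<L$ and $\ell/L\to1$. Locally uniformly in $s$,

$$\frac{\Phi(-\ell-s/L)}{hL^2}\to\mathrm e^{-s}, \tag{13}$$

and the ratio is at most $\mathrm e^{-s/2}$ for $s\ge0$. We study the variable

$$z=L\big(d(y)-v\big),\qquad d(y)=(y-\ell)_+.$$

***Step 1. The lower tail of $z$.*** Consider the last $\lceil1/(hL^2)\rceil$ samples. Let $\bar x$ and $\bar y$ be the values at the start of this window, and suppose $\bar y\ge L/2$. Outside a negligible event, both $|y_j-\bar y|$ and $a\sum|e_j|$ are at most $b/L$, where $b=K(1+\|\bar x\|/L)$.

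For $0<s\le L^2/8$, call a sample *low* if $\bar y+n_j<d(\bar y)+(b+s)/L$. Call it *very low* if $\bar y+n_j\le b/L$. Since $\varphi(t)/\Phi(t)\ge-t$, a sample is low with probability at least $hL^2\mathrm e^{s/4}$. For the same reason, a low sample is very low with probability at most $\mathrm e^{-s/4}$.

With probability at least $1-2\mathrm e^{-s/4}$, there is thus a last low sample, and it is not very low. The inputs are positive from that sample onwards, and (4) gives $z\ge-4b-s$. Since $|z|\le KL^3$ outside a negligible event,

$$\mathbb E[z_-^2;\,Y\ge3/4]\le K. \tag{14}$$

***Step 2. The energy balance.*** By (2), $\mathbb E[vr]\to0$. If $J(y)$ and its Lipschitz constant are bounded by $(L+|y|)^K$, then stationarity of a primitive of $J$ gives

$$\mathbb E[J(y)r]\to0. \tag{15}$$

For $\epsilon<1/8$, let $\eta$ be a smooth step that rises from $0$ to $1$ on $[1-2\epsilon,1-\epsilon]$. Put $\eta_0=1-\eta(Y)-\eta(-Y)$. Lemma 3(a) gives $\mathbb E[\eta_0\tilde vr]\to0$, and (15) gives $\mathbb E[\eta_0\mu r]\to0$. By symmetry, $\mathbb E[\eta(Y)vr]\to0$. Another use of (15) yields

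$$\mathbb E[\eta(Y)zR]\to0. \tag{16}$$

Fix $M\ge1$, and let $\zeta=y-\ell-v_+-M/L$. Checking the signs of $v$ and $e^+$ in (3) and (4) shows that

$$\zeta^+\le\max\big\{\zeta+y^+-y-ae^+\mathbf 1_{v\ge0},\ -n^+-\ell-M/L\big\}.$$

By the bound following (13), $\frac12\mathbb E(-n^+-\ell-M/L)_+^2\le4h\mathrm e^{-M/2}$. The event $\{v<0,\ Y\ge1/2\}$ has probability at most $h^{1/4}$, so it contributes only $o(1)$ below. Stationarity of $\frac12(\zeta_+)^2$ therefore gives

$$\mathbb E[\eta(Y)(z-M)_+(\alpha Y-R)]\le4\mathrm e^{-M/2}+o(1).$$

Adding (16), we obtain

$$\mathbb E[\eta(Y)\min\{z,M\}R]+\alpha\,\mathbb E[\eta(Y)Y(z-M)_+]\le4\mathrm e^{-M/2}+o(1). \tag{17}$$

By (14) and (17), $z$ is tight on $\{Y\ge3/4\}$. Pass to a subsequence along which $X$ and $z\mathbf 1_{Y\ge3/4}$ converge jointly in law, and keep the same letters for the limit. The first term of (17) passes to the limit by (14).

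Take a smooth $J$ with $J'\ge0$, $J'=1$ on $[1-2\epsilon,1]$ and $|J|\le K\epsilon$. Stationarity of $J(Y)R$ gives $\mathbb E[R^2;\,1-2\epsilon\le Y\le1]\le K\epsilon$ in the limit. The constants here and in (14) do not depend on $\epsilon$. Letting $\epsilon\to0$ and using the Cauchy–Schwarz inequality, we get

$$\mathbb E[\min\{z,M\}R;\,Y>1]\le4\mathrm e^{-M/2}. \tag{18}$$

***Step 3. The conditional law of $z$.*** Let $\rho=\alpha Y-R$. Before passing to the limit, on $\{Y>1\}$ and apart from an event of probability $O(h)$, (4) gives

$$z^+=\max\big\{z-hL^2\rho-aLn^++O(h^2L^K),\ -L(n^++\ell)\big\}.$$

Let $\Theta'$ and $J$ be smooth and compactly supported, with $J(X)$ supported in $\{Y>1\}$. The increment of $J(X)\Theta(z)$ has mean zero, and the change in $J(X)$ contributes $O(h)$. Dividing by $hL^2$ and using (13), we find in the limit that

$$\mathbb E\Big[J(X)\Big(-\rho\,\Theta'(z)+\int_z^\infty\Theta'(s)\mathrm e^{-s}ds\Big)\Big]=0.$$

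On $\{Y>1\}$, the distribution function $F_X$ of $z$ given $X$ thus satisfies $\rho\,dF_X(s)=\mathrm e^{-s}F_X(s)\,ds$. This forces $\rho>0$ and

$$F_X(s)=\exp(-\mathrm e^{-s}/\rho).$$

In other words, $z$ is a standard Gumbel variable minus $\ln\rho$.

***Step 4. Conclusion.*** Let $\Psi_M(\rho)$ be the mean of $\min\{z,M\}$ under this law. It decreases in $\rho$. By (15), $\mathbb E[R\mid Y]=0$ in the limit, so (18) becomes

$$\mathbb E\big[\big(\Psi_M(\alpha Y-R)-\Psi_M(\alpha Y)\big)R;\,Y>1\big]\le4\mathrm e^{-M/2}.$$

The integrand is nonnegative and tends to $-R\ln(1-R/(\alpha Y))$ as $M\to\infty$. Fatou's lemma shows that $R=0$ almost surely on $\{Y>1\}$.

Now take a smooth $J\ge0$ with compact support in $(1,\infty)$. We have $\frac d{dt}CA^{-1}x=y-\kappa gv$. Also, $v/L-(Y-1)\to0$ on the support of $J$, because $z$ is tight. Stationarity of $J(Y)CA^{-1}X$ gives, in the limit,

$$\mathbb E\big[J(Y)\big(Y-\kappa g(Y-1)\big)\big]=-\mathbb E[J'(Y)R\,CA^{-1}X]=0.$$

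Since $\kappa g<1$, it follows that $\mathbb P(Y>1)=0$. This holds for every subsequential limit, and symmetry proves the first assertion.

On $\{Y\ge3/4\}$, we have $v/L=d(y)/L-z/L^2\to0$ in probability, and likewise on $\{Y\le-3/4\}$. On $\{|Y|\le3/4\}$, the variable $v$ is tight by Lemmas 2(b) and 3(a). ∎

### E. The logarithmic noise law

**Theorem 3.** *Consider the undamped plant (1) and the bimodal HIGS (3) under Assumption 1, with $\sigma>0$. For each small $h$, let $x$ have any stationary law, and put $X=x/(\sigma L)$.*

*(a) The laws of $X$ are tight. Every limit law as $h\to0$ is invariant under $\mathrm e^{At}$ and is concentrated on the set where*

$$\mathcal P(X)\le1,\qquad V(X)\ge\frac{1-\kappa g}{2g}+\frac\kappa2\,\mathcal P(X)^2.$$

*(b) The mean energy satisfies*

$$\frac1g-\kappa\le\liminf_{h\to0}\frac{\mathbb E\,V(x)}{\sigma^2\ln(1/h)}\le\limsup_{h\to0}\frac{\mathbb E\,V(x)}{\sigma^2\ln(1/h)}\le\frac2{\min_ig_i}.$$

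*(c) If the plant has one mode, then*

$$\frac{\mathcal P(x)}{\sigma\sqrt{2\ln(1/h)}}\to1\ \text{ in probability},\qquad \frac{\mathbb E\,y^2}{\sigma^2\ln(1/h)}\to1.$$

*Proof.* By (5), the laws are tight and moments converge along convergent subsequences. Theorem 2 gives $v/(\sigma L)\to0$. Hence each limit satisfies $\mathbb E[\nabla J(X)\cdot AX]=0$ for all smooth, compactly supported $J$. Applying this to $J\circ\mathrm e^{At}$ proves invariance.

Theorems 1 and 2 give $|CX|\le1$ and $V(X)-\frac\kappa2(CX)^2\ge(1-\kappa g)/(2g)$ almost surely. By invariance, these inequalities hold along the whole free motion. This proves (a) and the lower bound in (b).

Averaging along the free motion gives

$$1\ge\mathbb E(CX)^2=\tfrac12\sum_ig_i\,\mathbb E\|X^{[i]}\|^2\ge\min_ig_i\,\mathbb E\,V(X).$$

This is the upper bound in (b).

For one mode, $V=\mathcal P^2/(2g)$, so (a) forces $\mathcal P(X)=1$. Invariance then gives $\mathbb E(CX)^2=1/2$. ∎

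**Remark 1.** By homogeneity, $\sigma$ may depend on $h$. For these plants, the mean energy vanishes under fast sampling if and only if $\sigma^2\ln(1/h)\to0$.

### F. Recovering the linear order

Placing a nonlinear element between linear filters is a familiar device in reset and HIGS design [2], [12]. Lemma 1 quantifies its effect here. Fix $\lambda>0$, and replace the controller by

$$\hat e_k=(1-\lambda h)\hat e_{k-1}+\lambda he_k,\qquad \hat v_k=f_a(\hat v_{k-1},\hat e_k),\qquad u_k=\kappa\Big(\hat v_{k-1}+\frac{\hat v_k-\hat v_{k-1}}{\lambda h}\Big). \tag{19}$$

**Theorem 4.** *Under Assumption 1 and for small $h$, the loop (1), (19) is globally exponentially stable when $\sigma=0$. For $\sigma>0$ and every initial state,*

$$\limsup_{k\to\infty}\mathbb E\,V(x_k)\le K\sigma^2h.$$

*Proof.* Define $\hat x_{k+1}=(1-\lambda h)\hat x_k+\lambda hx_{k+1}$. Choose $\hat x_0$ so that $\hat x_1=A_h\hat x_0+\kappa B_h\hat v_0$. This is possible because $A_h$ is orthogonal, so $A_h-(1-\lambda h)I$ is invertible. By induction,

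$$\hat x_{k+1}=A_h\hat x_k+\kappa B_h\hat v_k\qquad\text{for all }k.$$

Thus $(\hat x,\hat v)$ solves the original loop with the measurement error $\nu_k=\hat e_k-C\hat x_k$. This error obeys

$$\nu_k=(1-\lambda h)\nu_{k-1}+\lambda h\sigma n_k.$$

It decays exponentially when $\sigma=0$. Otherwise, apart from a decaying transient, Doob's inequality gives $\mathbb E\max\nu_j^2\le K\sigma^2h$ over any $\lceil1/h\rceil$ consecutive samples. Finally,

$$\|x_{k+1}\|=\Big\|\hat x_k+\frac{\hat x_{k+1}-\hat x_k}{\lambda h}\Big\|\le K(\|\hat x_k\|+|\hat v_k|).$$

Both assertions follow from Lemma 1, applied from time $1$. ∎

## IV. EXAMPLE

The two-mass system of [8] has masses of $0.04$ kg and $0.02$ kg and springs of $2$ N/m and $1$ N/m. Its modal data are

$$\Omega_1=5,\qquad\Omega_2=10,\qquad g_1=4/3,\qquad g_2=1/6.$$

The tuning used there at $h=0.04$ s corresponds to $\kappa=0.6$ and $\omega=2.5$. Keep this tuning and let $h\to0$. By Theorem 3(b), in SI units,

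$$\Big(\frac1{15}-o(1)\Big)\sigma^2\ln\frac1h\le\mathbb E\,V\le\big(12+o(1)\big)\sigma^2\ln\frac1h.$$

If the first mass is clamped, one mode remains and $g=1$. By Theorem 3(c), the second mass then oscillates with amplitude $(1+o(1))\sigma\sqrt{2\ln(1/h)}$, with no external force applied. Halving $\kappa$ or multiplying $\omega$ by ten does not change this leading term. With the controller (19), the mean energy is $O(\sigma^2h)$ for both plants.

These conclusions are asymptotic. We do not estimate the error at a given sampling period.

## V. CONCLUSION AND FUTURE WORK

For an undamped SISO NI plant with independent Gaussian sensor errors, a bimodal HIGS with fixed admissible tuning leaves a stationary energy of order $\sigma^2\ln(1/h)$. With one mode, the amplitude is asymptotic to $\sigma\sqrt{2\ln(1/h)}$. A first-order filter and its inverse preserve stability and give the order $\sigma^2h$.

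For several modes, Theorem 3 confines the limit law to an explicit set but does not determine how the energy is shared among the modes. The lower bound uses both the absence of plant damping and the bimodal jump at a sign change. The corresponding laws for damped plants and for the trimodal HIGS are not addressed here.
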